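\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{subassumption}{Assumption}[assumption]
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Td}{T_{\mathrm{dev}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{\textbf{Asymptotic power of the devariation RV test:\\ a short proof and a correction}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Devariation caps the singular values of two data matrices before they are tested for association. The main theorem of Pan, He and Park (2026) gives the limiting power of the resulting RV test when view-specific factors dominate. We derive this limit by a short argument: a capped Gram matrix is a pure-noise Gram matrix plus a perturbation of essentially bounded rank, and one contour integral determines the effect of that perturbation. The argument also shows that the theorem, with the threshold its authors prescribe, is false in its stated generality. Its formula holds exactly when the joint signal is at or below the spiked-model transition in both views, and the power does not tend to one as the signal diverges. We give the correct limit in every case the theorem covers. We also prove both of its conclusions as printed, under all of its model assumptions, for slightly larger thresholds.
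\end{abstract}

\section{Introduction}

Testing whether two high-dimensional views of the same subjects are associated is a basic task in multivariate statistics. The RV test (Robert and Escoufier, 1976) does so by summing squared cross-covariances, and strong dependence within a view can deprive it of power. Pan et al.\ (2026) proposed to cap the singular values of each view first, an operation they call \emph{devariation}. Their main result, Theorem~2 of their paper, gives the limiting power of this test under the JIVE factor model (Lock et al., 2013) with dominant individual structures.

Several lines of work bear on this problem. Li and Chen (2012) and Yata and Aoshima (2016) proved normal limits for related statistics without capping. For a single matrix, a factor produces an outlying eigenvalue only above a critical strength (Baik et al., 2005). Benaych-Georges and Nadakuditi (2012) found the limits of the outlier and of its singular-vector overlaps for rectangular matrices, and Kim and Jung (2026) use such limits to test alignment across views. Contour integrals of resolvents give spectral projections (Hachem et al., 2013) and the mean shift of linear spectral statistics caused by a spike (Wang et al., 2014). Noiry (2021) studied the spectral measure in the direction of a spike. We borrow these single-matrix techniques.

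This paper gives a short derivation of the limiting power, and in doing so finds that the theorem needs a correction. \emph{With the prescribed thresholds, the theorem is false as stated.} What we prove has three parts.
\begin{enumerate}
\item \textit{The exact limit.} Theorem~\ref{thm:main} gives the limiting power in every case covered by the original theorem. It needs no relation between the growth rates of the joint and individual structures.
\item \textit{The range of the original formula.} Corollary~\ref{cor:edge} recovers that formula wherever it is true, and shows that it overstates the power elsewhere.
\item \textit{The original conclusions in full.} Theorem~\ref{thm:large} proves both conclusions unchanged when the thresholds are multiplied by a slowly diverging factor.
\end{enumerate}
We use no result of Pan et al.\ (2026). Their proofs are in a supplement that was not available to us, so all comparisons refer to their main text. We know of no other proof.

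Section~\ref{sec:method} describes the test and the idea of the argument. Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses them. Complete proofs are in the Supplementary Material at the end of this paper.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Functions such as $\min(A,\ell)$ and $(A-\ell)_+$ act on the eigenvalues $\xi_1(A)\ge\xi_2(A)\ge\cdots$ of a symmetric matrix $A$. The relation $f_n\ll h_n$ means $f_n/h_n\to0$, and ``with high probability'' means with probability tending to one. The standard normal distribution function is $\Phi$, and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$.

\section{Method}\label{sec:method}

\subsection{Setup}
The views $X\in\mathbb R^{n\times p}$ and $Y\in\mathbb R^{n\times q}$ follow the model
\begin{equation}\label{eq:model}
X=S_JL_{J_X}^\top+S_{I_X}L_{I_X}^\top+E_X,\qquad
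Y=S_JL_{J_Y}^\top+S_{I_Y}L_{I_Y}^\top+E_Y .
\end{equation}
The loading matrices $[L_{J_X},L_{I_X}]$ and $[L_{J_Y},L_{I_Y}]$ are deterministic and have orthonormal columns. The score matrices $S_J,S_{I_X},S_{I_Y}$ have $r_J,r_{I_X},r_{I_Y}$ columns. The entries of $S_J,S_{I_X},S_{I_Y},E_X,E_Y$ are centered, with standard deviations $\sigma_J,\sigma_{I_X},\sigma_{I_Y},\tau_X,\tau_Y$. The null hypothesis $H_0$ sets $\sigma_J=0$ and leaves everything else unchanged.

\subsection{Devariation RV test}
Replacing each singular value $d$ of $X$ by $\min(d,\lambda_X)$ gives $X_{\mathrm{dev}}$, and $Y_{\mathrm{dev}}$ is defined in the same way. The statistic is $\Td=\|X_{\mathrm{dev}}^\top Y_{\mathrm{dev}}\|_F^2$. Pan et al.\ (2026, Section 2.3.3) prescribe
\begin{equation}\label{eq:edge}
\lambda_X=\tau_X(\sqrt n+\sqrt p),\qquad \lambda_Y=\tau_Y(\sqrt n+\sqrt q).
\end{equation}

\subsection{Proposed argument}
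Define, for $X$ and likewise for $Y$,
\[
A_X=\frac{XX^\top}{n\tau_X^2},\quad H_X=\frac{E_XE_X^\top}{n\tau_X^2},\quad
\ell_{X,n}=\frac{\lambda_X^2}{n\tau_X^2},\quad K_X=\min(A_X,\ell_{X,n}),\quad \Delta_X=K_X-H_X .
\]
Then
\begin{equation}\label{eq:split}
\frac{\Td}{n^2\tau_X^2\tau_Y^2}=\tr(K_XK_Y)
=\tr(H_XH_Y)+\tr(\Delta_XH_Y)+\tr(H_X\Delta_Y)+\tr(\Delta_X\Delta_Y).
\end{equation}
Given $E_Y$, the first term on the right is a sum of independent variables. However strong the factors are, $\Delta_X$ and $\Delta_Y$ have bounded norm and essentially bounded rank. We show that the other three terms therefore converge to constants, so that the factors only shift the mean.

\section{Theory}\label{sec:theory}

\paragraph{Technical set-up}
We keep the assumptions of Pan et al.\ (2026) and their numbering of the scenarios.

\begin{assumption}[Common assumptions]\label{as:common}
Model \eqref{eq:model} holds with $p/n\to c_X\in(0,1]$ and $q/n\to c_Y\in(0,1]$. The three ranks and $\tau_X,\tau_Y>0$ are fixed. The standardized entries of the five random matrices are independent and uniformly sub-Gaussian. Those of $E_X$ have fourth moment $\mu_X$, and those of $E_Y$ have fourth moment $\mu_Y$.
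\end{assumption}

Fix $\alpha\in(0,1)$. Let $t_n$ be any deterministic critical value with $\PP_{H_0}(\Td>t_n)\to\alpha$, which is the property Pan et al.\ require of theirs. The power is $\beta_n=\PP_{H_1}(\Td>t_n)$. Put
\[
v=2c_Xc_Y+c_Xc_Y^2(\mu_X-1)+c_Yc_X^2(\mu_Y-1)>0 .
\]

Two functions describe what remains of a factor with signal-to-noise ratio $\theta$ in a view with aspect ratio $c$ and cap $\ell\ge(1+\sqrt c)^2$. For $0\le\theta\le\sqrt c$, set $a(\theta)=b(\theta)=\theta$. For $\theta>\sqrt c$, set
\begin{equation}\label{eq:ab}
a(\theta)=\theta-\{\rho(\theta)-\ell\}_+,\qquad
b(\theta)=\theta-\omega(\theta)\{\rho(\theta)-\ell\}_+,
\end{equation}
where
\[
\rho(\theta)=1+c+\theta+\frac c\theta,\qquad \omega(\theta)=\frac{\theta^2-c}{\theta(\theta+1)}
\]
are the familiar outlier location and squared overlap. The limits as $\theta\to\infty$ are $a(\infty)=\ell-1-c$ and $b(\infty)=\ell-c$. A subscript $X$ or $Y$ indicates the parameters $(c_X,\ell_X)$ or $(c_Y,\ell_Y)$.

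\subsection{General power function}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:common} hold, and let each of $\sigma_J,\sigma_{I_X},\sigma_{I_Y}$ be identically zero or have a limit in $(0,\infty]$. Write $\theta_X=\lim\sigma_J^2/\tau_X^2$ and $\eta_X=\lim\sigma_{I_X}^2/\tau_X^2$, and similarly for $Y$. Let the thresholds be deterministic and at least as large as \eqref{eq:edge}, with $\ell_{X,n}\to\ell_X<\infty$ and $\ell_{Y,n}\to\ell_Y<\infty$. Then
\begin{equation}\label{eq:clt}
\frac{\Td}{n^2\tau_X^2\tau_Y^2}-\frac{pq}{n}\ \xrightarrow{d}\ \mathcal N(m_0+r_J\delta,\,v),
\end{equation}
where $m_0=c_Yr_{I_X}a_X(\eta_X)+c_Xr_{I_Y}a_Y(\eta_Y)$ and
\[
\delta=c_Ya_X(\theta_X)+c_Xa_Y(\theta_Y)+b_X(\theta_X)b_Y(\theta_Y).
\]
Consequently,
\begin{equation}\label{eq:power}
\lim_{n\to\infty}\beta_n=1-\Phi\big(z_{1-\alpha}-r_J\delta/\sqrt v\big).
\end{equation}
\end{theorem}

The individual structures enter only through the null mean $m_0$, so they have no effect on the limiting power.

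\subsection{Scenario 1: dominant individual structures}

\begin{subassumption}\label{as:s1}
Assumption~\ref{as:common} holds, $\sigma_J\ll n^{1/2}$, and $\sigma_{I_X},\sigma_{I_Y}\gg n^{1/2}(1+\sigma_J^3)$.
\end{subassumption}

Under this assumption, Theorem~2 of Pan et al.\ (2026) asserts that
\begin{align}
\lim_{n\to\infty}\beta_n&=1-\Phi\left(z_{1-\alpha}-\frac{r_J(\sigma_J^4+c_Y\sigma_J^2\tau_Y^2+c_X\sigma_J^2\tau_X^2)}{\tau_X^2\tau_Y^2\sqrt v}\right)&&\text{if $\sigma_J$ is fixed},\label{eq:claim1}\\
\lim_{n\to\infty}\beta_n&=1&&\text{if $\sigma_J\to\infty$}.\label{eq:claim2}
\end{align}
Formula \eqref{eq:claim1} is \eqref{eq:power} with $a(\theta)=b(\theta)=\theta$ in both views.

\begin{corollary}\label{cor:edge}
Let Assumption~\ref{as:s1} hold, with the thresholds \eqref{eq:edge}.
\begin{enumerate}
\item[(a)] For fixed $\sigma_J$, formula \eqref{eq:claim1} holds if and only if
\begin{equation}\label{eq:sub}
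\sigma_J^2\le\min\{\tau_X^2\sqrt{c_X},\ \tau_Y^2\sqrt{c_Y}\}.
\end{equation}
Otherwise the limiting power is strictly smaller. It exceeds $\alpha$ whenever $\sigma_J>0$.
\item[(b)] If $\sigma_J\to\infty$, then \eqref{eq:claim2} fails. The limiting power is \eqref{eq:power} with
\begin{equation}\label{eq:sat}
\delta=(1+2\sqrt{c_X})(1+2\sqrt{c_Y})+2c_Y\sqrt{c_X}+2c_X\sqrt{c_Y}.
\end{equation}
\end{enumerate}
\end{corollary}

The reason is one of scale. The nonzero singular values of $S_JL_{J_X}^\top$ are about $\sqrt n\,\sigma_J$. The joint structure thus reaches the cap when $\sigma_J$ is of order one, well before it is of order $n^{1/2}$.

For a concrete counterexample, take Gaussian entries, $p=q=n$, all ranks equal to one, $\tau_X=\tau_Y=1$, $\sigma_{I_X}=\sigma_{I_Y}=n$ and $\sigma_J^2=2$. Then $v=6$, $a(2)=3/2$, $b(2)=7/4$ and $\delta=97/16$, whereas \eqref{eq:claim1} uses $\delta=8$. At $\alpha=0.05$ the limiting power is about $0.80$, against the asserted $0.95$.

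No other deterministic critical value removes the discrepancy. If $t_n$ does not depend on $\sigma_J$ and \eqref{eq:claim1} holds for one $\sigma_J$ satisfying \eqref{eq:sub}, then \eqref{eq:clt} forces $t_n$ to have asymptotic level $\alpha$. Raising the thresholds does remove it.

\begin{theorem}\label{thm:large}
Let Assumption~\ref{as:s1} hold, with deterministic thresholds $n^{1/2}\ll\lambda_X,\lambda_Y\ll n^{5/8}$, for example \eqref{eq:edge} multiplied by $\log n$. Then \eqref{eq:claim1} holds for every fixed $\sigma_J$, and \eqref{eq:claim2} holds whenever $\sigma_J\to\infty$.
\end{theorem}

For comparison we also reprove Theorem~1 of Pan et al.\ (2026). With Corollary~\ref{cor:edge}, it confirms their conclusion that devariation strictly improves the limiting power in this scenario.

\begin{proposition}\label{prop:rv}
Under Assumption~\ref{as:s1}, $\|X^\top Y\|_F^2/(n\sigma_{I_X}^2\sigma_{I_Y}^2)$ converges in distribution to $\chi^2_{r_{I_X}r_{I_Y}}$ under both hypotheses. The ordinary RV test therefore has limiting power $\alpha$.
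\end{proposition}

\subsection{Scenario 3: dominant joint structure}
Theorem~\ref{thm:main} also covers $\sigma_J\gg n^{1/2}$ with $\sigma_{I_X}=\sigma_{I_Y}=0$. For the thresholds \eqref{eq:edge} it again gives \eqref{eq:sat}. Theorem~4 of Pan et al.\ (2026) has the same expression with $\sqrt{2c_X}$ and $\sqrt{2c_Y}$ in place of $2\sqrt{c_X}$ and $2\sqrt{c_Y}$, and so understates the power.

\paragraph{Theoretical novelty.}
The functions $\rho$ and $\omega$ and the contour technique are known. The contribution here is the reduction \eqref{eq:split}, after which only the trace and the quadratic forms of $\Delta_X$ and $\Delta_Y$ matter. The proof of Theorem~\ref{thm:main} computes no moment of $\Td$ and approximates no singular vector. One calculation covers the null, the alternative, and both bounded and diverging factors. The only random matrix results it imports concern a single matrix of pure noise.

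\section{Discussion}\label{sec:disc}
Capping at the noise edge bounds the contribution of every factor to the standardized statistic. This makes strong individual factors harmless, and it also keeps the limiting power below one for strong joint factors. The model-based simulations of Pan et al.\ (2026) use $\sigma_J^2\in\{0.5,0.7\}$ with $\tau_X=\tau_Y=1$, $p/n=2/3$ and $q/n=5/6$. These values satisfy \eqref{eq:sub}, the range in which their formula is correct. The results here are limited to white noise and fixed ranks, and they do not identify the best threshold at a given sample size.

\appendix
\section{Supplementary material: proofs}
\numberwithin{equation}{section}
\setcounter{equation}{0}

\subsection{Preliminaries}
We work with the view $X$ and drop its subscript. Write $A=ZZ^\top$ and $H=EE^\top$, where
\[
Z=\frac{X}{\tau\sqrt n}=E+UDV^\top .
\]
The columns $u_1,\dots,u_r$ of $U$ are the rescaled score vectors, omitting those of strength zero. The entries of $E$ and $U$ have variance $1/n$, so $U^\top U=I+O_P(n^{-1/2})$. Also $V^\top V=I$, and $D$ is positive diagonal with $D_{kk}^2\to\theta_k\in(0,\infty]$. Put $e_n=(1+\sqrt{p/n})^2$ and $e=(1+\sqrt c)^2$. We use three published facts.

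\medskip\noindent\textit{Quadratic forms} (Whittle, 1960). Let $x$ have independent centered entries with unit variance and bounded eighth moments. For deterministic symmetric $G$,
\begin{equation}\label{eq:quad}
\E|x^\top Gx-\tr G|^4\le C\|G\|_F^4 .
\end{equation}

\noindent\textit{The noise edge} (Bloemendal et al., 2014, Theorem 2.10). Let $\gamma_i$ be the upper $i/n$ quantile of the Marchenko--Pastur law associated with $H$. With high probability, $|\xi_i(H)-\gamma_i|\le n^{-1/2}$ for all $i\le\min(n,p)/2$.

The density of this law vanishes like a square root at $e_n$, so $\gamma_i\le e_n-\kappa(i/n)^{2/3}$ for a constant $\kappa>0$. Thus $O(n^{1/4})$ eigenvalues exceed $e_n$, each by at most $n^{-1/2}$, and
\begin{equation}\label{eq:excess}
\tr(H-e_n)_+=o_P(1).
\end{equation}
In particular, $\|H\|\le e+o_P(1)$.

\medskip\noindent\textit{Isotropy of the noise} (Knowles and Yin, 2017, equation (1.5) and Theorem 3.6, with $\Sigma=I$). For $z\in\Omega=\mathbb C\setminus[0,e]$, let $\zeta=\zeta(z)$ be the solution of
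\[
z=1+c+\zeta+c/\zeta,\qquad|\zeta|>\sqrt c .
\]
It is analytic on $\Omega$, with $\zeta\sim z$ at infinity. (Their Stieltjes transform $m$ converges to $-1/(1+\zeta)$.) Let $R=(z-H)^{-1}$. For each fixed nonreal $z$, uniformly in deterministic unit vectors $x,x'\in\mathbb R^n$ and $y,y'\in\mathbb R^p$,
\begin{equation}\label{eq:iso}
x^\top Rx'=\frac{x^\top x'}{1+\zeta}+o_P(1),\qquad
y^\top E^\top REy'=\frac{y^\top y'}{\zeta}+o_P(1),\qquad
x^\top REy=o_P(1).
\end{equation}

By conditioning, \eqref{eq:iso} extends to random vectors of norm $O_P(1)$ that are jointly independent of $E$. Since $\|H\|\le e+o_P(1)$, these functions of $z$ have Lipschitz constants $O_P(1)$ on compact subsets of $\Omega$. The convergence is therefore uniform on such sets, and by Cauchy's formula the derivatives converge too.

\subsection{Capping one view}

\begin{lemma}\label{lem:one}
Suppose that $\ell_n\ge e_n$ and $\ell_n\to\ell<\infty$, and let $\Delta=\min(A,\ell_n)-H$.
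\begin{enumerate}
\item[(a)] There is a symmetric matrix $\Delta_0$, a function of $(A,H)$, with rank at most $3r$, $\|\Delta_0\|=O_P(1)$ and $\|\Delta-\Delta_0\|_*=o_P(1)$.
\item[(b)] $\tr\Delta=\sum_k a(\theta_k)+o_P(1)$.
\item[(c)] If $\|w\|=O_P(1)$ and $(U,w)$ is independent of $E$, then
$w^\top\Delta w=\sum_kb(\theta_k)(u_k^\top w)^2+o_P(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Weyl's inequality for singular values gives $\xi_{i+r}(A)\le\xi_i(H)$. Hence, by \eqref{eq:excess},
\begin{equation}\label{eq:tail}
\sum_{i>r}\{\xi_i(A)-\ell_n\}_+=o_P(1).
\end{equation}
We have $\Delta=(A-H)-(A-\ell_n)_+$, where $A-H$ has rank at most $2r$. Define $\Delta_0$ by keeping only the top $r$ eigenvalues of $(A-\ell_n)_+$. Since $\|\Delta\|\le\ell_n+\|H\|$, part (a) follows from \eqref{eq:tail}.

\emph{Step 1: the resolvent of $A$.}
Take $L>\ell$ so close to $\ell$ that $(\ell,L]$ contains no $\rho(\theta_k)$ with $\sqrt c<\theta_k<\infty$. Let $\Gamma$ be the circle $|z|=L$. We have $A-H=BQB^\top$, where
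\[
B=[U,\ EV],\qquad Q=\begin{pmatrix}D^2&D\\ D&0\end{pmatrix},\qquad
Q^{-1}=\begin{pmatrix}0&D^{-1}\\ D^{-1}&-I\end{pmatrix}.
\]
Put $M(z)=Q^{-1}-B^\top RB$. This is a version of the matrix in Lemma~4.1 of Benaych-Georges and Nadakuditi (2012). Pair the coordinates $k$ and $r+k$. By \eqref{eq:iso}, $M$ converges on $\Gamma$, uniformly and together with its derivative, to the direct sum of the blocks
\[
M_k=\begin{pmatrix}-1/(1+\zeta)&\theta_k^{-1/2}\\ \theta_k^{-1/2}&-(1+\zeta)/\zeta\end{pmatrix},
\qquad \det M_k=\frac1\zeta-\frac1{\theta_k}.
\]
Here $1/\infty=0$. In $\Omega$, the determinant vanishes only if $\sqrt c<\theta_k<\infty$ and $z=\rho(\theta_k)$, so it has no zero on $\Gamma$. With high probability $M$ is therefore invertible on $\Gamma$. By Woodbury's identity so is $z-A$, and
\[
N(z):=(z-A)^{-1}-R=RBM^{-1}B^\top R .
\]
Since $M'=B^\top R^2B$, we have $\tr N=\tr(M^{-1}M')=(\det M)'/\det M$. By \eqref{eq:iso}, we also have $w^\top RB=[\,w^\top U/(1+\zeta),\ 0\,]+o_P(1)$. Thus, uniformly on $\Gamma$,
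\begin{equation}\label{eq:N}
\tr N=\sum_kg_{\theta_k}+o_P(1),\qquad w^\top Nw=\sum_k(u_k^\top w)^2h_{\theta_k}+o_P(1),
\end{equation}
where
\[
g_\theta=\frac{\zeta'}{\zeta(\zeta/\theta-1)},\qquad h_\theta=\frac1{(1+\zeta)(\zeta/\theta-1)} .
\]

\emph{Step 2: integration.}
With high probability, Cauchy's formula gives
\[
\frac1{2\pi i}\oint_\Gamma(z-\ell_n)N(z)\,dz
=(A-\ell_n)\mathbf 1(A<L)-(H-\ell_n)
=\Delta+(A-\ell_n)\mathbf 1(\ell_n<A<L).
\]
By \eqref{eq:tail}, the last term has nuclear norm at most $r(L-\ell)+o_P(1)$.

Let $\theta=\theta_k$ be finite. Both $g_\theta$ and $h_\theta$ equal $\theta/z^2+O(z^{-3})$ at infinity. They have a singularity outside $\Gamma$ only if $\theta>\sqrt c$ and $\rho(\theta)>\ell$. It is then a simple pole at $\rho(\theta)$. There $1/\zeta'=1-c/\theta^2$, so the residues are $1$ and $\omega(\theta)$, respectively. Expanding the contour to infinity gives
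\[
\frac1{2\pi i}\oint_\Gamma(z-\ell)g_\theta\,dz=a(\theta),\qquad
\frac1{2\pi i}\oint_\Gamma(z-\ell)h_\theta\,dz=b(\theta).
\]
These identities also hold for all large $\theta$, and hence for $\theta=\infty$ by uniform convergence on $\Gamma$. Integrating \eqref{eq:N} now proves (b) and (c) up to errors of at most $r(L-\ell)$ and $r(L-\ell)\|w\|^2$. Let $L\downarrow\ell$.
\end{proof}

\subsection{The pure-noise statistic}

\begin{lemma}\label{lem:noise}
$\tr(H_XH_Y)-pq/n\xrightarrow{d}\mathcal N(0,v)$.
\end{lemma}

\begin{proof}
Write $G=H_Y$, and let $x_1,\dots,x_p$ be the columns of $E_X/\tau_X$. Then
\[
\tr(H_XG)-\frac{pq}n=\frac1n\sum_{j=1}^p(x_j^\top Gx_j-\tr G)+\frac pn(\tr G-q)=:T_1+T_2 .
\]
Since $\tr G$ is a sum of $nq$ independent squares, Lyapunov's theorem gives $T_2\xrightarrow{d}\mathcal N(0,c_X^2c_Y(\mu_Y-1))$. (If $\mu_Y=1$, then $T_2=0$.)

Given $G$, the summands of $T_1$ are independent and centered, with total variance
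\[
\frac pn\Big\{\frac2n\sum_{i\ne j}G_{ij}^2+\frac{\mu_X-1}n\sum_iG_{ii}^2\Big\}.
\]
Each $G_{ii}$ has mean $q/n$ and variance $O(1/n)$, so $n^{-1}\sum_iG_{ii}^2\to c_Y^2$ in probability. For $i\ne j$, we have $\E G_{ij}^2=q/n^2$ and $\E G_{ij}^4=O(n^{-2})$, and entries with no common index are independent. Hence $n^{-1}\sum_{i\ne j}G_{ij}^2$ has mean tending to $c_Y$ and variance $O(1/n)$. The conditional variance therefore tends in probability to $v_1=2c_Xc_Y+c_Xc_Y^2(\mu_X-1)$.

By \eqref{eq:quad}, the conditional fourth moments sum to at most $Cpn^{-4}\|G\|_F^4=O_P(1/n)$. Lyapunov's theorem gives $\E\{\exp(itT_1)\mid G\}\to\exp(-v_1t^2/2)$ in probability. Since $T_2$ is a function of $G$, the lemma follows on multiplying by $\exp(itT_2)$ and taking expectations.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:edge}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
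We evaluate the last three terms of \eqref{eq:split}. The matrix $E_Y$ is independent of $\Delta_X$. Given $\Delta_X$, the term $\tr(\Delta_XH_Y)$ has mean $(q/n)\tr\Delta_X$. By \eqref{eq:quad} and Lemma~\ref{lem:one}(a), its conditional variance is at most $Cq\|\Delta_X\|_F^2/n^2=O_P(1/n)$. Lemma~\ref{lem:one}(b) gives
\[
\tr(\Delta_XH_Y)=c_Y\{r_Ja_X(\theta_X)+r_{I_X}a_X(\eta_X)\}+o_P(1),
\]
and the same holds with the views exchanged.

For the last term, Lemma~\ref{lem:one}(a) lets us replace $\Delta_Y$ by a sum $\sum_j\kappa_jw_jw_j^\top$ of boundedly many terms, with $\|w_j\|=1$ and $\kappa_j=O_P(1)$. The $w_j$ are functions of $(S_J,S_{I_Y},E_Y)$, so Lemma~\ref{lem:one}(c) for $X$ applies to them. Each individual score vector $u_k$ of $X$ is independent of $w_j$, so $\E(u_k^\top w_j)^2=1/n$. Only the joint score vectors contribute, and they are common to the two views. Therefore
\[
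\tr(\Delta_X\Delta_Y)=b_X(\theta_X)\sum_{k\ \mathrm{joint}}u_k^\top\Delta_Yu_k+o_P(1)
=r_Jb_X(\theta_X)b_Y(\theta_Y)+o_P(1),
\]
where the second equality is Lemma~\ref{lem:one}(c) for $Y$ with $w=u_k$.

Together with Lemma~\ref{lem:noise}, these limits prove \eqref{eq:clt}. Under $H_0$ we have $\delta=0$, so the level condition forces
\[
\frac{t_n}{n^2\tau_X^2\tau_Y^2}-\frac{pq}n\to m_0+z_{1-\alpha}\sqrt v .
\]
This gives \eqref{eq:power}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:edge}]
Here $\ell=(1+\sqrt c)^2$. For finite $\theta>\sqrt c$ we have $\rho(\theta)-\ell=(\theta-\sqrt c)^2/\theta>0$ and $0<\omega(\theta)<1$. Hence
\[
0<a(\theta)=2\sqrt c-c/\theta<b(\theta)<\theta .
\]
It follows that $\delta\le c_Y\theta_X+c_X\theta_Y+\theta_X\theta_Y$, with equality exactly under \eqref{eq:sub}, and that $\delta>0$ when $\sigma_J>0$. This proves (a). For (b), substitute $a(\infty)=2\sqrt c$ and $b(\infty)=1+2\sqrt c$.
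\end{proof}

\begin{remark}
Both results are unchanged if the thresholds use estimates $\hat\tau=\tau+O_P(n^{-1/2})$. By Weyl's inequality and the count leading to \eqref{eq:excess}, this substitution alters $O_P(n^{1/4})$ eigenvalues of $K$, each by $O_P(n^{-1/2})$. It therefore changes $\tr(K_XK_Y)$ by $o_P(1)$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:large}}
Now $1\ll\ell_n\ll n^{1/4}$ in each view. We compare with a fixed cap $\ell>4$, to which Theorem~\ref{thm:main} applies.

In one view, write $Z=(\sigma_I/\tau)U_IL_I^\top+W$, where $W$ contains the joint structure and the noise. Then $\|W\|\le(2+\sigma_J/\tau)\{1+o_P(1)\}$. By Weyl's inequality, the top $r_I$ singular values of $Z$ are $\{1+o_P(1)\}\sigma_I/\tau$, and the others are at most $\|W\|$.

Let $\hat P$ project onto the top $r_I$ left singular vectors of $Z$, and let $P$ project onto the range of $U_I$. If $Zy=sx$, then $s(I-P)x=(I-P)Wy$. This gives the usual $\sin\Theta$ bound (Wedin, 1972),
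\[
\|\hat P-P\|_F=\sqrt2\,\|(I-P)\hat P\|_F=O_P\{(1+\sigma_J)/\sigma_I\}=o_P(n^{-1/2}).
\]
Since $U_I^\top U_I=I+O_P(n^{-1/2})$, we obtain $\|\hat P-U_IU_I^\top\|_*=O_P(n^{-1/2})$. By \eqref{eq:quad}, every symmetric $G$ independent of $U_I$ then satisfies
\begin{equation}\label{eq:proj}
\tr(\hat PG)=\frac{r_I}n\tr G+O_P(n^{-1/2}\|G\|).
\end{equation}

Put $K^\ell=\min(A,\ell)$ and $\tilde K=K^\ell+(\ell_n-\ell)\hat P$. With high probability $K\succeq\tilde K\succeq0$, and $K=\tilde K$ if in addition $\|W\|^2\le\ell$. Lemma~\ref{lem:one}(a) gives $\tr K_X^\ell=p+O_P(1)$ and $\tr\tilde K_Y=q+O_P(\ell_{Y,n})$. Each view is independent of the individual scores of the other, and $\ell_{X,n}\ell_{Y,n}\ll n^{1/2}$. So \eqref{eq:proj} yields, with high probability,
\begin{align*}
\tr(K_XK_Y)\ \ge\ \tr(\tilde K_X\tilde K_Y)
&=\tr(K_X^\ell K_Y^\ell)+(\ell_{X,n}-\ell)\tr(\hat P_X\tilde K_Y)+(\ell_{Y,n}-\ell)\tr(\hat P_YK_X^\ell)\\
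&=\tr(K_X^\ell K_Y^\ell)+d_n+o_P(1).
\end{align*}
Here $d_n=(\ell_{X,n}-\ell)r_{I_X}q/n+(\ell_{Y,n}-\ell)r_{I_Y}p/n$ is the same under both hypotheses.

Under $H_0$ the inequality is an equality with high probability, because $\ell>4$. Thus $t_n/(n^2\tau_X^2\tau_Y^2)-d_n$ is an asymptotic level-$\alpha$ critical value for $\tr(K_X^\ell K_Y^\ell)$. Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:liminf}
\liminf_{n\to\infty}\beta_n\ge1-\Phi\big(z_{1-\alpha}-r_J\delta_\ell/\sqrt v\big),
\end{equation}
where $\delta_\ell$ is the value of $\delta$ for $\ell_X=\ell_Y=\ell$.

If $\sigma_J\to\infty$, then $\delta_\ell\ge(\ell-1)^2$, and letting $\ell\to\infty$ proves \eqref{eq:claim2}.

If $\sigma_J$ is fixed, choose $\sqrt\ell>2+\sigma_J/\min(\tau_X,\tau_Y)$. Then $K=\tilde K$ in both views with high probability under $H_1$ as well, so $\beta_n$ converges to the right side of \eqref{eq:liminf}. In each view, either $\theta\le\sqrt c$ or $\rho(\theta)\le3+\theta<\ell$. Hence $a(\theta)=b(\theta)=\theta$, which proves \eqref{eq:claim1}. \qed

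\subsection{Proof of Proposition \ref{prop:rv}}
Let $F_X=X-S_{I_X}L_{I_X}^\top$, and define $F_Y$ likewise. Both have Frobenius norm $O_P(n)$ and operator norm $O_P\{\sqrt n(1+\sigma_J)\}$. Hence $\|F_X^\top F_Y\|_F=O_P\{n^{3/2}(1+\sigma_J)\}$. By independence, conditional second moments give $\|S_{I_X}^\top F_Y\|_F=O_P(n\sigma_{I_X})$ and $\|F_X^\top S_{I_Y}\|_F=O_P(n\sigma_{I_Y})$. Under Assumption~\ref{as:s1} all three are $o_P(\sqrt n\,\sigma_{I_X}\sigma_{I_Y})$, so
\[
\|X^\top Y\|_F=\|S_{I_X}^\top S_{I_Y}\|_F+o_P(\sqrt n\,\sigma_{I_X}\sigma_{I_Y}).
\]
By the multivariate central limit theorem, $S_{I_X}^\top S_{I_Y}/(\sqrt n\,\sigma_{I_X}\sigma_{I_Y})$ converges in distribution to an $r_{I_X}\times r_{I_Y}$ matrix of independent standard normal variables. \qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Baik, J., Ben Arous, G., and P\'ech\'e, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \textit{Annals of Probability}, 33:1643--1697.

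Benaych-Georges, F. and Nadakuditi, R. R. (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. \textit{Journal of Multivariate Analysis}, 111:120--135.

Bloemendal, A., Erd\H{o}s, L., Knowles, A., Yau, H.-T., and Yin, J. (2014). Isotropic local laws for sample covariance and generalized Wigner matrices. \textit{Electronic Journal of Probability}, 19(33). arXiv:1308.5729.

Hachem, W., Loubaton, P., Mestre, X., Najim, J., and Vallet, P. (2013). A subspace estimator for fixed rank perturbations of large random matrices. \textit{Journal of Multivariate Analysis}, 114:427--447.

Kim, K. and Jung, S. (2026). Testing and segmentation of joint and individual components in integrative multi-source factor models. arXiv:2610.01313.

Knowles, A. and Yin, J. (2017). Anisotropic local laws for random matrices. \textit{Probability Theory and Related Fields}, 169:257--352. arXiv:1410.3516.

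Li, J. and Chen, S. X. (2012). Two sample tests for high-dimensional covariance matrices. \textit{Annals of Statistics}, 40:908--940.

Lock, E. F., Hoadley, K. A., Marron, J. S., and Nobel, A. B. (2013). Joint and individual variation explained (JIVE) for integrated analysis of multiple data types. \textit{Annals of Applied Statistics}, 7:523--542.

Noiry, N. (2021). Spectral measures of spiked random matrices. \textit{Journal of Theoretical Probability}, 34:923--952.

Pan, R., He, Y., and Park, J. Y. (2026). Boosting multi-view association testing via devariation. arXiv:2603.26981, version of March 2026.

Robert, P. and Escoufier, Y. (1976). A unifying tool for linear multivariate statistical methods: the RV-coefficient. \textit{Journal of the Royal Statistical Society, Series C}, 25:257--265.

Wang, Q., Silverstein, J. W., and Yao, J. (2014). A note on the CLT of the LSS for sample covariance matrix from a spiked population model. \textit{Journal of Multivariate Analysis}, 130:194--207.

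Wedin, P.-\AA. (1972). Perturbation bounds in connection with singular value decomposition. \textit{BIT}, 12:99--111.

Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. \textit{Theory of Probability and Its Applications}, 5:302--305.

Yata, K. and Aoshima, M. (2016). High-dimensional inference on covariance structures via the extended cross-data-matrix methodology. \textit{Journal of Multivariate Analysis}, 151:151--166.
\par}

\end{document}
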